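\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\def\H{\mathcal{H}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\N{\mathcal{N}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\cost{\mathtt{Cost}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator*{\argmin}{argmin}

\title{Crowdsourcing Binary Classification with Bounded Scoring Rules:
A Characterization by Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Crowdsourced Learning Mechanism of Abernethy and Frongillo, participants wager on updates to a public hypothesis. They are paid by a generalized scoring rule (GSR): a continuous, possibly nonconvex loss whose expectation is minimized on a convex set under every distribution. We ask which learning problems such a rule can express. We assume a compact hypothesis space, losses in $[0,1]$, and a finite outcome space of arbitrary size. Our main result is that a family of finite binary concept classes has GSRs of bounded dimension approximating its 0-1 loss, to a fixed accuracy $\epsilon\le 1/5$, if and only if its Littlestone dimension is bounded. Convex losses of bounded dimension, including cost-function prediction markets, can do this only for classes of bounded size. We also show that every $d$-dimensional GSR can be learned from $n$ samples at the worst-case optimal rate $O(\sqrt{d/n})$, and online with regret $O(d\,T^{1-c/d})$ for an absolute constant $c>0$. In contrast with convex losses, no regret bound $\mathrm{poly}(d)\,T^{1-\gamma}$ with fixed $\gamma>0$ holds for all GSRs.
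\end{abstract}

\section{Introduction}

A firm with a prediction task can hand it to the public in several ways. Abernethy and Frongillo \cite{AF} proposed a collaborative one, the Crowdsourced Learning Mechanism (CLM). The firm posts a hypothesis $\w\in\reals^d$, and anyone may replace it by some $\w'$. When the test outcome $X$ is revealed, the author of that update earns $L(\w;X)-L(\w';X)$. The loss $L$ is required to be a \emph{generalized scoring rule} (GSR), meaning that the optimal hypotheses form a convex set under every distribution of $X$. This is deliberately weaker than convexity of $L$.

That paper identifies the losses that a cost-function prediction market can implement, namely those built from a Bregman divergence. The reach of the general mechanism is left open. Which learning problems can be posed to a crowd in this way, and can participants learn a good hypothesis once the problem is posed? The definition offers little to go on. It assumes no Lipschitz bound, and for general continuous losses a single parameter can already encode an arbitrarily large concept class.

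We answer the first question for binary classification and the second in general. Throughout, the hypothesis space is compact and losses lie in $[0,1]$, so that the operator's budget and each participant's collateral are bounded. The outcome space is finite, but no bound depends on its size.

\paragraph{The mechanism can express exactly the online learnable classes.}
Let $\dim_\epsilon(\F)$ be the least dimension of a GSR that approximates the 0-1 loss of a binary class $\F$ within $\epsilon\le1/5$ (Definition~\ref{def:surrogate}). If $\F$ has Littlestone dimension $k\ge3$, Theorem~\ref{thm:main} gives
\[
\Omega\Bigl(\frac{\log k}{\log\log k}\Bigr)\;\le\;\dim_\epsilon(\F)\;\le\;\Bigl(\frac{2k+2}{\epsilon}\Bigr)^{k+1}.
\]
Some classes need dimension exponential in $k$. A convex loss or a cost-function market always needs dimension $\Omega(\log|\F|)$, even when $k=1$. The freedom to use nonconvex losses is therefore worth an unbounded factor.

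\paragraph{Counting parameters gives the right sample complexity.}
Every $d$-dimensional GSR can be learned with expected excess risk $O(\sqrt{d/n})$, the same worst-case rate as for linear losses (Theorem~\ref{thm:batch}).

\paragraph{Online learning is always possible, but can be slow.}
Every $d$-dimensional GSR admits regret $O(d\,T^{1-c/d})$ (Theorem~\ref{thm:online}). Yet for each $\gamma>0$ and infinitely many $T$, some GSR of dimension $O_\gamma(\log T)$ forces regret $T^{1-\gamma}$ (Theorem~\ref{thm:lower}).

\medskip
These results concern existence and dimension. We make no claim about computational efficiency or about equilibrium behavior of the participants.

Frongillo and Waggoner \cite{FW} study which scoring rule markets let traders sell back their positions, and Chen and Wortman Vaughan \cite{CV} relate cost-function markets to no-regret learning. The number of parameters needed to elicit a statistic is studied as elicitation complexity \cite{LPS,FK,FGK} and as convex calibration dimension \cite{RA}. The closest work to ours is by Chornomaz, Moran and Waknine \cite{CMW}. They use a Borsuk--Ulam theorem to show that reducing a class to \emph{convex} optimization takes at least as many parameters as its VC dimension, and at least its dual VC dimension minus one. Their reductions concern realizable data and allow unbounded losses, so they can handle halfspaces, which ours cannot. To our knowledge, no general learning guarantee for GSRs and no characterization of their expressive power was known. The boundary we find is the one that also governs online learning \cite{Lit,BPS} and differentially private learning \cite{ABLMM}.

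\paragraph{Layout:} Section~\ref{sec:gsr} develops the geometry of GSRs and a way to construct them. Section~\ref{sec:batch} treats learning from a training set, and Section~\ref{sec:online} treats online learning. Section~\ref{sec:main} proves the characterization and compares it with prediction markets. Section~\ref{sec:lower} gives an example with large regret.

\paragraph{Notation:} We write $\Delta(S)$ for the distributions on a finite set $S$, and $\Delta_m$ for those on $\{1,\dots,m\}$. Inequalities between vectors are coordinatewise, and adding a scalar to a vector adds it to each coordinate. The \emph{loss vector} of $\w$ is $L(\w):=(L(\w;X))_{X\in\O}$, and $L(\w;P):=\E_{X\sim P}L(\w;X)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

\section{The Geometry of Generalized Scoring Rules}\label{sec:gsr}

We use the definition of \cite{AF}, with our standing assumptions built in.

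\begin{definition}
Let $\O$ be finite, let $d\ge1$, and let $\H\subset\reals^d$ be nonempty, compact and convex. A function $L:\H\times\O\to[0,1]$, continuous in its first argument, is a \emph{$d$-GSR} if
$W(P):=\argmin_{\w\in\H}L(\w;P)$ is convex for every $P\in\Delta(\O)$.
\end{definition}

The least collateral that covers the wager $\w\mapsto\bu$ is
\[
\cost(\w,\bu):=\max\bigl\{0,\ \max_X\,[L(\bu;X)-L(\w;X)]\bigr\}.
\]
Note that $\cost(\bu,\w)$ bounds the profit of this same wager. In the next two subsections $L$ is a fixed $d$-GSR.

\subsection{Mixing Hypotheses}

A \emph{mixture} is a finitely supported distribution $\mu$ on $\H$. We say that $\w$ \emph{dominates} $\mu$ if $L(\w)\le\E_{\bu\sim\mu}L(\bu)$.

\begin{lemma}\label{lem:mix}
(a) Let $P_1,\dots,P_m\in\Delta(\O)$ and let $r:\H\to\reals^m$ be continuous. There are $\alpha\in\Delta_m$ and $\w\in W(\sum_i\alpha_iP_i)$ such that $\alpha$ is supported on the indices maximizing $L(\w;P_i)-r_i(\w)$.

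(b) Let $\bu_1,\dots,\bu_n\in\H$ and let $\lambda:\H\to\Delta_n$ be continuous. Then some $\w$ satisfies $L(\w)\le\sum_j\lambda_j(\w)L(\bu_j)$. In particular, every mixture is dominated by a hypothesis.
\end{lemma}
\begin{proof}
For (a), map $(\w,\alpha)$ to the product of $W(\sum_i\alpha_iP_i)$ with the set of distributions on the maximizing indices at $\w$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

For (b), apply (a) to the point masses on $\O$, with $r(\w)=\sum_j\lambda_j(\w)L(\bu_j)$. The largest coordinate of $L(\w)-r(\w)$ then equals $L(\w;\alpha)-\sum_j\lambda_j(\w)L(\bu_j;\alpha)$. This is at most $0$ because $\w\in W(\alpha)$.
\end{proof}

Thus $L$ is convex-like in the sense of Fan \cite{Fan}. To \emph{mix} hypotheses will mean to choose a hypothesis dominating the stated mixture. For the mechanism, this says that small participants are never shut out. By mixing the posted hypothesis with her favorite one, with weight $B\le1$ on the latter, a participant gets at least a fraction $B$ of her best expected profit using collateral at most $B$.

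Call a set $K\subseteq\H$ \emph{$L$-convex} if it contains every hypothesis that dominates a mixture supported on $K$. Call a continuous $\phi:\H\to\reals$ \emph{$L$-convex} if $\phi(\w)\le\E_\mu\phi$ whenever $\w$ dominates $\mu$. Constants and the losses $L(\cdot;X)$ are $L$-convex functions. So are sums, nonnegative multiples and finite maxima of such functions. Their sublevel sets, strict or not, are $L$-convex sets.

\subsection{What the Dimension Provides}

The next lemma is a known set-valued form of the Borsuk--Ulam theorem; see \cite{CMW} for a version used in learning theory.

\begin{lemma}\label{lem:bu}
If $\theta\mapsto P_\theta$ is a continuous map from the sphere $S^d$ to $\Delta(\O)$, then $W(P_\theta)\cap W(P_{-\theta})\ne\emptyset$ for some $\theta$.
\end{lemma}
\begin{proof}
Otherwise, for each $\theta$ some $g\in\reals^d$ satisfies $g\cdot(\w-\bu)>0$ for all $\w\in W(P_\theta)$ and $\bu\in W(P_{-\theta})$. Since $W$ has a closed graph and $\H$ is compact, the same $g$ works near $\theta$. A partition of unity gives a continuous choice $g(\theta)$. Then $g(\theta)-g(-\theta)$ has positive inner product with these differences $\w-\bu$. It is thus a continuous odd map $S^d\to\reals^d$ with no zero, contradicting the Borsuk--Ulam theorem.
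\end{proof}

We now show that $L$-convex sets obey Helly's theorem, although they need not be convex.

\begin{lemma}\label{lem:helly}
If finitely many $L$-convex sets have empty intersection, then so do some $d+1$ or fewer of them.
\end{lemma}
\begin{proof}
First consider functions $a_i=L(\cdot;P_i)-r_i$ for $i\le m$, with $r_i\in\reals$. Suppose that any $d+1$ or fewer are simultaneously nonpositive at some hypothesis. We show that all of them are. Let $G(\alpha)=\min_\w\sum_i\alpha_ia_i(\w)$, and let $\alpha$ be a maximizer of $G$ on $\Delta_m$ with smallest support.

Suppose this support has at least $d+2$ elements. Choose a $(d+1)$-dimensional space of vectors $\theta$ supported within it and satisfying $\sum_i\theta_i=0$. On the unit sphere of the norm $\max_{i:\alpha_i>0}|\theta_i|/\alpha_i$ we have $\alpha\pm\theta\in\Delta_m$. By Lemma~\ref{lem:bu}, for some such $\theta$ one hypothesis $\w$ is optimal for both $\alpha+\theta$ and $\alpha-\theta$. Hence
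\[
G(\alpha+\theta)+G(\alpha-\theta)=2\textstyle\sum_i\alpha_ia_i(\w)\ge 2G(\alpha).
\]
So both $\alpha\pm\theta$ maximize $G$, and one has smaller support, a contradiction. The support therefore has at most $d+1$ elements, which gives $\max G\le0$. By Lemma~\ref{lem:mix}(a) there are $\w$ and $\alpha'$ with $\max_ia_i(\w)=G(\alpha')\le0$.

Now let $K_1,\dots,K_n$ be a minimal family of $L$-convex sets with empty intersection, and suppose $n\ge d+2$. Pick $\bu_j\in\bigcap_{i\ne j}K_i$. Each polyhedron
\[
B_i=\conv\{L(\bu_j):j\ne i\}-\reals_{\ge0}^\O
\]
is a finite intersection of halfspaces $\{z:P\cdot z\le r\}$ with $P\in\Delta(\O)$. Each of these halfspaces contains $L(\bu_j)$ for all but at most one $j$. So any $d+1$ of them, taken from any of the $B_i$, contain a common $L(\bu_j)$. By the first part, some $L(\w)$ lies in every $B_i$. Then $\w$ lies in every $K_i$, a contradiction.
\end{proof}

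The classical inequality of Minkowski and Radon says that a convex body in $\reals^d$ extends from its centroid at most $d$ times as far in one direction as in the opposite one. Its analogue here is a hypothesis from which no wager can win more than $d$ times its collateral.

\begin{lemma}\label{lem:center}
Every nonempty closed $L$-convex set $K$ contains a \emph{center}: a point $\bc$ with $\cost(\bu,\bc)\le d\cdot\cost(\bc,\bu)$ for all $\bu\in K$.
\end{lemma}
\begin{proof}
Otherwise $\H$ is covered by $\H\setminus K$ and the open sets
\[
U_{\bu}=\{\w:\cost(\bu,\w)>d\cdot\cost(\w,\bu)\},\qquad \bu\in K.
\]
A compact subset of $\reals^d$ has covering dimension at most $d$. So there is a partition of unity $\lambda_1,\dots,\lambda_n$ subordinate to this cover, with at most $d+1$ functions positive at any point. Let $\bu_j\in K$ index the set to which $\lambda_j$ is subordinate, taking any point of $K$ if that set is $\H\setminus K$.

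By Lemma~\ref{lem:mix}(b), some $\w$ has $L(\w)\le\sum_j\lambda_j(\w)L(\bu_j)$. Then $\w\in K$, so $\w\in U_{\bu_j}$ whenever $\lambda_j(\w)>0$. Among these indices choose $j$ maximizing $\lambda_j(\w)\cost(\w,\bu_j)$, and call the maximum $\beta$. For some outcome $X$ we have $\lambda_j(\w)[L(\bu_j;X)-L(\w;X)]<-d\beta$. There are at most $d$ other nonzero terms in $\sum_i\lambda_i(\w)[L(\bu_i;X)-L(\w;X)]$, and each is at most $\beta$. The sum is therefore negative, contradicting the choice of $\w$.
\end{proof}

\subsection{Constructing Scoring Rules}

Conversely, a low-dimensional polyhedral set of loss vectors in which mixing is possible can be turned into a GSR.

\begin{lemma}\label{lem:build}
Let $Z\subseteq[0,1]^\O$ be a nonempty finite union of polytopes of dimension at most $s$. Suppose that for each $z\in\conv Z$ there is $z'\in Z$ with $z'\le z$. Then for each $\eta\in(0,1)$ there is a $(2s+1)$-GSR $L$, with every $W(P)$ a single point, such that
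\begin{enumerate}
\item[(a)] for each $z\in Z$ there is $\w$ with $L(\w)\le z+\eta$;
\item[(b)] for each $\w$ there is $z\in\conv Z$ with $z\le L(\w)+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Z-Z$ lies in finitely many linear subspaces of dimension at most $2s+1$. So a generic linear map $\pi:\reals^\O\to\reals^{2s+1}$ is injective on $Z$. Let $\H=\conv\pi(Z)$. By Tietze's theorem followed by nearest-point projection, the inverse map $\pi(Z)\to Z$ extends to a continuous $g:\H\to\conv Z$. Define
\[
L(\w;X)=(1-\eta)\,g(\w)_X+\frac\eta2\Bigl(\frac{\|g(\w)\|_2^2}{|\O|}+\min\{1,\mathrm{dist}(\w,\pi(Z))\}\Bigr).
\]
This lies in $[0,1]$ and is within $\eta$ of $g(\w)_X$, which gives (a) and (b).

Given $P$, the function $z\mapsto(1-\eta)P\cdot z+\eta\|z\|_2^2/(2|\O|)$ is strictly convex, so it has a unique minimizer $z^*$ on $\conv Z$. It is also nondecreasing in each coordinate on $[0,1]^\O$, so the hypothesis on $Z$ forces $z^*\in Z$. Hence $W(P)=\{\pi(z^*)\}$.
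\end{proof}

\section{Warm-up: Learning from a Training Set}\label{sec:batch}

Participants in a CLM are expected to find their updates by learning from data. We show that $O(d/\epsilon^2)$ samples always suffice for excess risk $\epsilon$. Given Lemma~\ref{lem:helly}, the tools are established ones: the passage from Helly numbers to small bases \cite{Amenta}, the sampling lemma \cite{GW}, building a cover on one half of the sample and selecting on the other \cite{HKLM}, and chaining.

A \emph{constraint} is a function $a=L(\cdot;X)-r$ with $X\in\O$ and $r\ge0$, and $\w$ \emph{satisfies} it if $a(\w)\le0$. A set of constraints is \emph{feasible} if some hypothesis satisfies them all. For a finite feasible set $S$, fix a minimizer $\kappa(S)$ of the $L$-convex function $Q(\w)=\|L(\w)\|_2^2$ subject to $S$.

\begin{lemma}\label{lem:basis}
Every finite feasible $S$ has a subset $B$ with $|B|\le d$ such that $L(\kappa(S'))=L(\kappa(S))$ whenever $B\subseteq S'\subseteq S$.
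\end{lemma}
\begin{proof}
All minimizers for a given set of constraints have the same loss vector, since otherwise mixing two of them would lower $Q$. The sets $\{a\le0\}$, $a\in S$, and $\{Q<Q(\kappa(S))\}$ have empty intersection. By Lemma~\ref{lem:helly} so do at most $d+1$ of them, and these include the last set because $S$ is feasible. Let $B$ consist of the constraints among them. Then $\kappa(S)$ is a minimizer for every $S'$ between $B$ and $S$.
\end{proof}

\begin{theorem}\label{thm:batch}
For every $d$-GSR there is a rule that maps $n$ i.i.d.\ samples from an unknown $P$ to a hypothesis $\hat\w\in\H$ with
\[
\E\,L(\hat\w;P)-\min_\w L(\w;P)=O\bigl(\sqrt{d/n}\bigr).
\]
\end{theorem}
\begin{proof}
Take two disjoint subsamples of size $m=\lfloor n/2\rfloor$. We may assume $m\ge8d$. Put $J=\lfloor\log_2(m/4d)\rfloor$ and $\lambda_j=2^{j/2}\sqrt{d/m}$, so that $\lambda_j\le1/2$ for $j\le J$.

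For $1\le j\le J$, consider the constraints whose outcome is among the first $d2^j$ points of the first subsample and whose threshold is a multiple of $2^{-j}$ in $[0,1]$. Let $\N_j$ consist of $\kappa(B)$ for all feasible sets $B$ of at most $d$ such constraints. Then $|\N_j|\le(e\,2^j(2^j+1))^d\le e^{3dj}$. Let $\N_0=\{\kappa(\emptyset)\}$.

For a chain $(\bu_0,\dots,\bu_J)\in\N_0\times\dots\times\N_J$ write $\phi_j=L(\bu_j)-L(\bu_{j-1})$, a function on $\O$. Let $\hat\E$ denote the average over the second subsample. The rule picks a chain minimizing $\sum_j\hat\E[\phi_j+\lambda_j\phi_j^2]$ and outputs its last element.

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, any fixed $\phi:\O\to[-1,1]$ satisfies
\[
\E\exp\bigl(\lambda_jm\,(\E_P\phi-\hat\E[\phi+\lambda_j\phi^2])\bigr)\le1 .
\]
Condition on the first subsample, sum over the at most $e^{6dj}$ possible $\phi_j$, and apply Jensen's inequality. This gives
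\begin{equation}\label{eq:offset}
\E\max_{\phi_j}\bigl(\E_P\phi_j-\hat\E[\phi_j+\lambda_j\phi_j^2]\bigr)\le\frac{6dj}{\lambda_jm}.
\end{equation}

We next exhibit a good chain. Fix $\w^*\in W(P)$, and let $r_j(X)$ be $L(\w^*;X)$ rounded up to a multiple of $2^{-j}$. Apply $\kappa$ to the constraints $L(\cdot;X)-r_j(X)$ for the first $d2^j$ sample points $X$. By Lemma~\ref{lem:basis} the result has the same loss vector as some $\w_j\in\N_j$. By the same lemma, among $d2^j+1$ such constraints at most $d$ are violated by $\kappa$ of the others. By exchangeability, a fresh $X\sim P$ has $L(\w_j;X)>r_j(X)$ with probability at most $2^{-j}$. Thus the positive part of $L(\w_j;X)-L(\w^*;X)$ has expectation at most $2^{1-j}$. This difference has nonnegative mean, so its absolute value has expectation at most $2^{2-j}$.

With $\w_0=\kappa(\emptyset)$, the increments of the chain $(\w_j)$ therefore satisfy $\E\,\E_P\phi_j^2\le12\cdot2^{-j}$. This chain does not depend on the second subsample. Comparing it with the chosen chain and using \eqref{eq:offset},
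\[
\E\,L(\hat\w;P)-L(\w^*;P)\le2^{1-J}+\sum_{j=1}^J\Bigl(\frac{12\lambda_j}{2^{j}}+\frac{6dj}{\lambda_jm}\Bigr)
\le\frac{16d}m+\sqrt{\frac dm}\sum_{j\ge1}\frac{12+6j}{2^{j/2}}.\qedhere
\]
\end{proof}

For $n\ge d$ this rate cannot be improved, even for the linear loss $L(\w;(i,y))=|\w(i)-y|$ with $\w\in[0,1]^d$ and $y\in\{0,1\}$. This is the standard lower bound for agnostic classification \cite[Ch.~14]{DGL}.

\section{Learning Online}\label{sec:online}

Small bases do not by themselves give online learning, as threshold functions show. We will combine all three properties from Section~\ref{sec:gsr}: mixing, Helly's theorem and centers.

In the \emph{constraint game}, the learner posts $\w_t$ in round $t$ and then sees a constraint $a_t$. The round is an \emph{$\epsilon$-mistake} if $a_t(\w_t)>\epsilon$. In the usual online game the learner sees an outcome $X_t$ instead, and its \emph{regret} is $\sum_{t\le T}L(\w_t;X_t)-\min_\w\sum_{t\le T}L(\w;X_t)$.

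\begin{theorem}\label{thm:online}
There are absolute constants $C,c>0$ such that the following hold for every $d$-GSR.

(a) For each $\epsilon\in(0,1]$, some deterministic learner makes at most $(2d/\epsilon)^{Cd}$ $\epsilon$-mistakes on every feasible sequence of constraints.

(b) For each $T$, some deterministic learner has regret $O(d\,T^{1-c/d})$ on every sequence of $T$ outcomes.
\end{theorem}

The learner begins by posting a center. If the constraints push the solutions away from it, then staying near the center conflicts with satisfying the constraints. The learner records this conflict and recurses on the hypotheses that resolve it almost optimally. Helly's theorem allows at most $d$ nested conflicts.

\begin{proof}[Proof of (a)]
Let $\sigma=\epsilon/(4d+4)$ and $\rho_j=(1-\sigma)^j$. Let $J$ be least with $\rho_J\le\sigma/d$, and put
\[
\Lambda=2/\rho_J,\qquad N=J\lceil2\Lambda/\sigma\rceil .
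\]
Since $J\le\lceil\sigma^{-1}\ln(d/\sigma)\rceil$ and $\Lambda\le4d/\sigma$, we have $N+2\le(2d/\epsilon)^C$ for an absolute constant $C$.

A \emph{position of depth $k$} consists of closed $L$-convex sets $D_1,\dots,D_k$ with nonempty intersection $D$, and an $L$-convex function $\Phi$, such that
\begin{itemize}
\item $\min_D\Phi=0$, and
\item for each $i\le k$, some $\bu_i\in\bigcap_{l\ne i}D_l$ has $\Phi(\bu_i)\le-\Lambda$.
\end{itemize}
An empty intersection of sets here means $\H$. The $k+1$ sets $D_1,\dots,D_k,\{\Phi\le-\Lambda\}$ have no common point, while any $k$ of them do. So $k\le d$ by Lemma~\ref{lem:helly}.

Call a finite sequence of constraints \emph{valid} for the position if it is satisfied by some $\bb\in D$ with $\Phi(\bb)\le\sigma$. Let $\epsilon_k=4\sigma(d+1-k)$, let $M_d=0$, and let $M_k=1+N(M_{k+1}+1)$ for $k<d$. We prove the following by downward induction on $k$.
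\begin{quote}
For every position of depth $k$, some learner makes at most $M_k$ $\epsilon_k$-mistakes on every valid sequence.
\end{quote}
Part (a) is the case $k=0$ and $\Phi\equiv0$, because $\epsilon_0=\epsilon$ and $M_0+1\le(N+2)^d$.

\emph{Step 1: posting the center.} Fix a position and a valid sequence with witness $\bb$. Let $\bc$ be a center of $K=D\cap\{\Phi\le1\}$. The functions $R=\cost(\bc,\cdot)$ and $A_t=\max\{0,a_1,\dots,a_t\}$ are $L$-convex with values in $[0,1]$, and $R(\bc)=0$. For $0\le j\le J$ define
\[
m_t(j)=\min\{\Phi(\w)+A_t(\w):\w\in D,\ R(\w)\le\rho_j\}.
\]
This is nonnegative and nondecreasing in $t$, and the learner knows it after round $t$. We have
\begin{equation}\label{eq:steps}
m_t(0)\le\sigma,\qquad m_t(j+1)\le m_t(j)+2\sigma .
\end{equation}
The first bound is witnessed by $\bb$. For the second, mix a minimizer for $m_t(j)$ with $\bc$, giving $\bc$ weight $\sigma$, and use $\Phi(\bc)+A_t(\bc)\le2$.

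Suppose $m_t(J)<2\sigma$, with minimizer $\bu$. Then $\bu\in K$ and $a_t(\bu)<2\sigma$, so
\[
a_t(\bc)\le a_t(\bu)+\cost(\bu,\bc)\le2\sigma+d\rho_J\le3\sigma\le\epsilon_k.
\]
The learner posts $\bc$ up to and including the first round $t$ with $m_t(J)\ge2\sigma$. Among these rounds only that last one can be a mistake. If there is no such round, no mistake is made.

\emph{Step 2: epochs.} From that round on, let $j_t$ be least with $m_t(j_t)\ge2\sigma$, and let $v_t=m_t(j_t)$. By \eqref{eq:steps}, $1\le j_t\le J$ and $2\sigma\le v_t<4\sigma$. Give time $t$ the label
\[
\bigl(j_t,\ \lfloor(v_t-2\sigma)\Lambda/\sigma^2\rfloor\bigr).
\]
The index $j_t$ never increases, and $v_t$ never decreases while $j_t$ is fixed. So the times with a given label form an interval, which we call an \emph{epoch}. There are at most $N$ epochs.

\emph{Step 3: each epoch gives a deeper position.} Let an epoch begin at time $s$, write $\rho=\rho_{j_s}$, and set
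\[
D_{k+1}=\{R\le\rho\},\qquad\Phi'=\frac\Lambda\sigma\,(\Phi+A_s-v_s).
\]
We check that $(D_1,\dots,D_{k+1},\Phi')$ is a position. The minimum of $\Phi'$ on $D\cap D_{k+1}$ is $0$ by the definition of $v_s$. For the index $k+1$, the point $\bb\in D$ has $\Phi'(\bb)\le(\Lambda/\sigma)(\sigma-2\sigma)=-\Lambda$. For an index $i\le k$, mix $\bc$ with $\bu_i$, giving $\bu_i$ weight $\rho$. The result lies in $D_l$ for every $l\le k$ other than $i$, and it has $R\le\rho$. It also has $\Phi+A_s\le1-\rho\Lambda+1\le0$, and hence $\Phi'\le-\Lambda$.

If $k=d$, no such position exists. So no epoch begins, and the learner makes no mistakes. This is the base case.

\emph{Step 4: recursion.} Let $k<d$, and consider an epoch $\{s,\dots,t\}$. After round $s$ the learner starts a fresh copy of the learner for the new position. It follows this copy in rounds $s+1,\dots,t+1$, feeding it the constraints $a_{s+1}-4\sigma,\dots,a_t-4\sigma$ as they arrive. After round $t+1$ it sees that the label has changed, and discards the copy.

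Let $\bb'\in D\cap D_{k+1}$ be a minimizer for $v_t$. Since $A_s\le A_t$ and the labels of $s$ and $t$ agree,
\[
\Phi'(\bb')\le\frac\Lambda\sigma(v_t-v_s)\le\sigma .
\]
Since $\Phi(\bb')\ge0$, we also have $A_t(\bb')\le v_t<4\sigma$. So the sequence fed to the copy is valid. As $\epsilon_k=\epsilon_{k+1}+4\sigma$, at most $M_{k+1}$ of the rounds $s+1,\dots,t$ are $\epsilon_k$-mistakes. Round $t+1$, if it occurs, adds at most one. The total is at most $1+N(M_{k+1}+1)=M_k$.
\end{proof}

\begin{proof}[Proof of (b)]
We use the reduction of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Let $M$ be the bound in (a). An \emph{expert} is specified by at most $M$ rounds and, for each, a threshold $r_t\in\{0,1/T,\dots,1\}$. It simulates the learner from (a), feeding it $L(\cdot;X_t)-r_t$ in those rounds only. It posts that learner's current hypothesis, or an arbitrary one if the constraints fed are infeasible. There are at most $(T^2+T+1)^M$ experts.

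Given $\bb\in\H$, let $r_t$ be $L(\bb;X_t)$ rounded up to the grid. Feed the learner exactly those rounds on which its current hypothesis makes an $\epsilon$-mistake. By (a) there are at most $M$ of them. So some expert has total loss at most $\sum_tL(\bb;X_t)+1+\epsilon T+M$.

Exponential weights over $n$ experts gives mixtures whose total expected loss is within $\sqrt{(T/2)\ln n}$ of the best expert \cite[Thm.~2.2]{CBL}. In each round we post a hypothesis dominating the current mixture. The regret is at most
\[
1+\epsilon T+M+O\bigl(\sqrt{MT\log(2T)}\bigr).
\]
Take $\epsilon=2d\,T^{-1/(2Cd)}$, so that $M=\sqrt T$. The claim follows with $c=\min\{1/(2C),1/5\}$. If this $\epsilon$ exceeds $1$, the claim is trivial.
\end{proof}

\section{Which Classification Problems Can Be Crowdsourced?}\label{sec:main}

Let $\X$ be finite, let $\F\subseteq\{0,1\}^\X$, and let $\O=\X\times\{0,1\}$ be the set of labeled examples. The \emph{error vector} of $h:\X\to\{0,1\}$ is $e_h(x,y)=\mathbf 1[h(x)\ne y]$.

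We recall the Littlestone dimension \cite{Lit}. Consider a complete binary tree whose internal nodes carry points of $\X$ and whose two edges out of each node carry the labels $0$ and $1$. The tree is \emph{shattered} if the examples along each root-to-leaf path are consistent with some member of $\F$. Then $\Ldim(\F)$ is the largest depth of a shattered tree. It equals the optimal mistake bound for deterministic online learning of $\F$.

\begin{definition}\label{def:surrogate}
A loss $L$ on $\H\times\O$ is an \emph{$\epsilon$-surrogate} for $\F$ if
\begin{enumerate}
\item[(i)] for each $f\in\F$ there is $\w_f\in\H$ with $L(\w_f)\le e_f+\epsilon$;
\item[(ii)] for each $\w\in\H$ there is $\mu_\w\in\Delta(\F)$ with $\E_{f\sim\mu_\w}e_f\le L(\w)+\epsilon$.
\end{enumerate}
We write $\dim_\epsilon(\F)$ for the least $d$ such that some $d$-GSR is an $\epsilon$-surrogate for $\F$.
\end{definition}

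Condition (i) lets a participant post any classifier in $\F$. Condition (ii) lets the firm convert whatever is posted into a randomized classifier. Under every distribution, realizable or not, the excess error of $\mu_\w$ is at most the excess loss of $\w$ plus $2\epsilon$. For $\epsilon\le1/5$, condition (ii) implies
\begin{equation}\label{eq:two}
L(\w;(x,0))+L(\w;(x,1))\ge3/5\qquad\text{for all }\w\text{ and }x.
\end{equation}

\subsection{Majority Votes}

The vectors $e_f$ may span a space of huge dimension. To apply Lemma~\ref{lem:build}, we will replace large groups of classifiers that nearly agree by their majority vote, at a slightly discounted loss. We then do the same to the majority votes, and so on. We need such groups to exist and the process to stop.

Fix $\F$ with $\Ldim(\F)=k\ge1$, and fix $0<\eta\le1/(2k+2)$. Call $B\subseteq\{0,1\}^\X$ \emph{good} if $|B|\ge2$ and, at each $x$, at most an $\eta$ fraction of $B$ disagrees with the majority vote $\maj B$. Two members of $B$ differ somewhere, so $|B|\ge1/\eta\ge4$. Define
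\[
\F_0=\F,\qquad\F_{\ell+1}=\{\maj B:B\subseteq\F_\ell\text{ is good}\}.
\]
Good sets, and the argument for part (b) below, are due to Malliaris and Shelah \cite{MS}. See also Malliaris and Moran \cite{MM} on majorities in Littlestone classes.

\begin{lemma}\label{lem:good}
(a) $\F_{k+1}$ is empty, and $\Ldim(\F_\ell)\le k$ for every $\ell$.

(b) Every subset of $\F_\ell$ with more than $\eta^{-k}$ elements contains a good set.
\end{lemma}
\begin{proof}
(a) Write $\F|_S$ for the members of $\F$ consistent with a set $S$ of examples. Let $h\in\F_\ell$ be consistent with $S$, where $|S|\le k+1$. We claim that $\F|_S\ne\emptyset$, and that $\Ldim(\F|_S)\ge\ell$ if moreover $|S|+\ell\le k+1$.

This is clear for $\ell=0$. Otherwise $h=\maj B$ for a good $B\subseteq\F_{\ell-1}$. At most a fraction $(k+1)\eta\le1/2$ of $B$ is inconsistent with $S$, so two distinct members of $B$ are consistent with $S$. By induction $\F|_S\ne\emptyset$. These two members differ at some $x$. If $|S|+\ell\le k+1$, induction shows that $\F|_{S\cup\{(x,0)\}}$ and $\F|_{S\cup\{(x,1)\}}$ both have Littlestone dimension at least $\ell-1$. This proves the claim.

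Taking $S=\emptyset$ shows that $\F_{k+1}$ is empty. The first part of the claim shows that a tree of depth $k+1$ shattered by $\F_\ell$ would also be shattered by $\F$.

(b) If a set with at least two elements is not good, some $x$ splits it into two parts, each holding more than an $\eta$ fraction. One part has smaller Littlestone dimension, and we pass to it. After $i\le k$ such steps the set has more than $\eta^{i-k}\ge1$ elements and Littlestone dimension at most $k-i$. This is impossible for $i=k$, so a good set is reached earlier.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
Let $\F$ be a finite binary class with $\Ldim(\F)=k\ge1$, let $0<\epsilon\le1/5$, and let $d=\dim_\epsilon(\F)$. With $C$ as in Theorem~\ref{thm:online},
\[
k\le(40d)^{Cd}\qquad\text{and}\qquad d\le\Bigl(\frac{2k+2}\epsilon\Bigr)^{k+1}.
\]
The second bound is met by a GSR with a unique minimizer under every distribution. In particular, $\dim_\epsilon$ is bounded on a family of finite classes if and only if $\Ldim$ is.
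\end{theorem}
\begin{proof}
For the first bound, take a $d$-GSR that is an $\epsilon$-surrogate. Play the constraint game against the learner of Theorem~\ref{thm:online}(a) with tolerance $1/20$, walking down a shattered tree of depth $k$. At a node carrying $x$, \eqref{eq:two} gives a label $y$ with $L(\w_t;(x,y))\ge3/10$. Present the constraint $L(\cdot;(x,y))-1/5$ and follow the edge $y$. Every round is a mistake. Some $f\in\F$ is consistent with the whole path, and $\w_f$ satisfies all the constraints. Hence $k\le(40d)^{Cd}$.

For the second bound, let $\eta=\epsilon/(2k+2)$. To each pair $(h,\ell)$ with $h\in\F_\ell$ assign the vector
\[
z_{h,\ell}=(1-\eta)^\ell e_h ,
\]
and call $\ell$ its level. Levels are at most $k$ by Lemma~\ref{lem:good}(a). For a good set $B$,
\begin{equation}\label{eq:maj}
(1-\eta)\,e_{\maj B}\;\le\;\frac1{|B|}\sum_{h\in B}e_h\;\le\;e_{\maj B}+\eta .
\end{equation}
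Let $Z$ be the union of the convex hulls of all sets of at most $n=(k+1)\lfloor\eta^{-k}\rfloor$ of the vectors $z_{h,\ell}$.

We check the hypothesis of Lemma~\ref{lem:build}. Given $z\in\conv Z$, consider the distributions $\nu$ on pairs with $\E_\nu z_{h,\ell}\le z$. They form a nonempty compact set, so one of them maximizes the expected level. Suppose its support had more than $\eta^{-k}$ pairs at some level $\ell$. By Lemma~\ref{lem:good}(b), these would include a good set $B$. Move a small equal mass from each $(h,\ell)$ with $h\in B$ to $(\maj B,\ell+1)$. By the left side of \eqref{eq:maj}, no coordinate of $\E_\nu z_{h,\ell}$ increases. But the expected level does, a contradiction. So $\nu$ is supported on at most $n$ pairs, and $\E_\nu z_{h,\ell}\in Z$.

Lemma~\ref{lem:build} now gives a GSR $L$ with unique minimizers in dimension $2n-1\le\eta^{-(k+1)}$. Condition (i) holds because $e_f=z_{f,0}\in Z$. For (ii), induction on the right side of \eqref{eq:maj} gives, for each $h\in\F_\ell$, some $\mu\in\Delta(\F)$ with
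\[
\E_{f\sim\mu}e_f\le e_h+\ell\eta\le z_{h,\ell}+2k\eta .
\]
By averaging, every $z\in\conv Z$ has some $\mu$ with $\E_\mu e_f\le z+2k\eta$. Lemma~\ref{lem:build}(b) then gives (ii), since $(2k+1)\eta\le\epsilon$.
\end{proof}

For example, point functions have Littlestone dimension $1$, and lines in a finite plane have Littlestone dimension at most $2$. Both can be crowdsourced with a number of parameters that depends only on $\epsilon$. Thresholds on $N$ ordered points have VC dimension $1$ but Littlestone dimension of order $\log N$. No fixed number of parameters suffices for all $N$.

The exponential dependence on $k$ cannot be avoided in general. The following extends to GSRs an instance of the dual VC bound that \cite{CMW} proves for convex losses.

\begin{proposition}
For each $k\ge1$ there is a class $\F$ with $\Ldim(\F)=k$ and $\dim_{1/5}(\F)\ge2^k-1$.
\end{proposition}
\begin{proof}
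Let $N=2^k$, let $\X$ consist of the subsets of $\{1,\dots,N\}$, and let $\F$ consist of the functions $f_i(x)=\mathbf 1[i\in x]$. Bisection gives a shattered tree of depth $k$, and $|\F|=2^k$ permits no deeper one.

The vectors $\theta\in\reals^N$ with $\sum_i\theta_i=0$ and $\max\theta-\min\theta=1$ form a sphere of dimension $N-2$. Let $P_\theta$ be the law of the example $(\{i:\theta_i>t\},1)$, for $t$ uniform between $\min\theta$ and $\max\theta$. It is continuous in $\theta$, and $f_i$ has no error on it when $\theta_i$ is largest. The errors of any $f_i$ on $P_\theta$ and $P_{-\theta}$ sum to $1$.

If a surrogate GSR had dimension at most $N-2$, Lemma~\ref{lem:bu} would give a hypothesis $\w$ optimal for some pair $P_{\theta},P_{-\theta}$. Then $\mu_\w$ would have error at most $2/5$ on each, a contradiction.
\end{proof}

\subsection{Prediction Markets and Convex Losses}

A market maker with $d$ securities, payoff function $\rho$ and convex cost function $\Gamma$ pays traders according to the loss $\Gamma(\mathbf s)-\rho(X)\cdot\mathbf s$, up to a term depending only on $X$ \cite{AF}. This loss is convex in the share vector $\mathbf s\in\reals^d$. A standard volume argument shows that such losses reach only small classes.

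\begin{proposition}
If $\F$ has a $1/5$-surrogate, bounded or not, that is convex on a convex subset of $\reals^d$, then $|\F|\le20^d$.
\end{proposition}
\begin{proof}
Let $K=\conv\{\w_f:f\in\F\}$. By (i) and convexity, $L\le6/5$ on $K$. On $K_f=\frac{19}{20}\w_f+\frac1{20}K\subseteq K$, the loss on each example consistent with $f$ is therefore at most $1/4$. By \eqref{eq:two} the sets $K_f$ are disjoint. Comparing volumes in the affine hull of $K$ gives the bound.
\end{proof}

Thus point functions on $N$ points need $\Omega(\log N)$ securities, while a general CLM handles them with $O(1)$ parameters at the same accuracy.

\section{An Example with Large Regret}\label{sec:lower}

Convex losses with values in $[0,1]$ on a convex body in $\reals^d$ admit regret $O(\sqrt{dT\log T})$ \cite{Bubeck}. In view of Theorem~\ref{thm:batch}, one might expect the same for GSRs. We end by showing that this fails.

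\begin{theorem}\label{thm:lower}
For all integers $m\ge2$ and $J\ge1$ there is a $(2mJ+1)$-GSR on which every learner, possibly randomized, has expected regret at least $(m/4)^J$ on some sequence of $T=m^J$ outcomes.
\end{theorem}
\begin{proof}
Let $\O$ be the set of binary strings of length at most $T$. Two strings are \emph{comparable} if one is a prefix of the other, and a \emph{chain} is a set of pairwise comparable strings. For $1\le j\le J$, let $V_j$ be the set of strings whose length is a multiple of $m^{J-j}$. Let $v^j$ be the longest prefix of $v$ in $V_j$. For $u\in V_j$ and $v\in\O$ define
\[
F^j_v(u)=\begin{cases}2&\text{if $u$ and $v$ are incomparable,}\\
1&\text{if $u$ is a proper prefix of $v^j$,}\\0&\text{otherwise,}\end{cases}
\]
and extend $F^j_v$ linearly to $\Delta(V_j)$. For $\mu=(\mu_1,\dots,\mu_J)$ with $\mu_j\in\Delta(V_j)$, define $z(\mu)\in[0,1]^\O$ by
\[
z(\mu)_v=\max_j\ 2\cdot4^{-j}F^j_v(\mu_j).
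\]
Let $Z$ consist of the vectors $z(\mu)$ for which every $\mu_j$ is supported on at most $m+1$ strings. Since $z$ is piecewise linear, $Z$ is a finite union of polytopes of dimension at most $mJ$. Each coordinate of $z$ is convex in $\mu$. So to apply Lemma~\ref{lem:build}, it suffices to shrink the supports of an arbitrary $\mu$ to size $m+1$ without increasing $z(\mu)$.

\emph{Uncrossing.} Let $a,b\in V_j$ be incomparable, and let $u$ be their longest common prefix in $V_j$. We claim that $2F^j_v(u)\le F^j_v(a)+F^j_v(b)$ for every $v$. If $F^j_v(u)=2$, then both $a$ and $b$ are incomparable with $v$. If $F^j_v(u)=1$, then at least one is. Otherwise both would extend $v$, making $v^j$ a longer common prefix than $u$. This proves the claim.

Moving equal mass from $a$ and $b$ to $u$ thus increases no $F^j_v$, and it lowers the expected length. Among the distributions that do no worse than $\mu_j$ on every $F^j_v$, one of least expected length is therefore supported on a chain. The same holds within any subset of $V_j$ that contains the support of $\mu_j$ and is closed under the operation $(a,b)\mapsto u$.

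\emph{Localizing.} Uncross $\mu_1$, noting that a chain in $V_1$ has at most $m+1$ elements. Now suppose that $j<J$ and $\mu_j$ is supported on a chain, and let $u$ be a median of $\mu_j$ along this chain.

If $F^j_v(\mu_j)\ge1/2$, then term $j$ in $z(\mu)_v$ is at least the largest possible value of term $j+1$. So $z(\mu)_v$ does not depend on $\mu_{j+1}$. If $F^j_v(\mu_j)<1/2$, the zeros of $F^j_v$ have mass greater than $1/2$. They form an interval of the chain, so they include $u$. In that case either $v$ is a prefix of $u$, or $v^j=u$. Only these $v$ matter when we change $\mu_{j+1}$.

Push $\mu_{j+1}$ forward by the following map. A string that does not extend $u$ goes to $u$. A string that extends $u$ is truncated to length at most $|u|+m^{J-j}$. If $v$ is a prefix of $u$, every image has $F^{j+1}_v=0$. Suppose instead that $v^j=u$. A string not extending $u$ has $F_v^{j+1}\ge1\ge F^{j+1}_v(u)$. Truncation leaves $F^{j+1}_v$ unchanged, because $|v|<|u|+m^{J-j}$. Hence $z(\mu)$ does not increase.

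Now uncross $\mu_{j+1}$ among the extensions of $u$ of length at most $|u|+m^{J-j}$. This leaves a chain of at most $m+1$ strings. Doing this for $j=1,\dots,J-1$ gives the required supports.

\emph{The adversary.} Apply Lemma~\ref{lem:build} with $\eta=4^{-J}/2$. Draw a uniformly random string $a$ of length $T$, and let $X_t$ be its prefix of length $t$. Taking every $\mu_j$ to be the point mass at $a$ gives $z(\mu)_{X_t}=0$ for all $t$. So some hypothesis loses at most $\eta$ in every round.

On the other hand, $F^J_{v0}+F^J_{v1}\ge2$ everywhere: a string on which one term vanishes extends $v0$ or $v1$, and is incomparable with the other. Hence $z_{v0}+z_{v1}\ge4\cdot4^{-J}$ for all $z\in\conv Z$. The learner's expected loss in each round is thus at least $2\cdot4^{-J}-\eta$. Its expected regret is at least $T(2\cdot4^{-J}-2\eta)=(m/4)^J$, and some fixed $a$ does as well as the average.
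\end{proof}

With $m=64$ the regret is $2^{\Omega(d)}\sqrt T$ at the horizon $T=m^J$. With a fixed $m\ge4^{1/\gamma}$ it is at least $T^{1-\gamma}$ in dimension $O_\gamma(\log T)$. Since $\gamma>0$ is arbitrary, no regret bound that is polynomial in $d$ and has a fixed exponent below $1$ in $T$ holds for all GSRs. We do not know the best exponent of $T$ when $d$ is fixed.

\end{document}
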